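\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\circum}{circ}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathscr{C}}

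\begin{document}
\title{\textbf{Circumcentered-reflection methods without smoothness:
a right-angle criterion and a phase transition for semidefinite
feasibility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The known superlinear and quadratic rates of the centralized
circumcentered-reflection method (cCRM) require smooth boundaries at
the limit point. We determine what can replace this requirement. Let
an affine subspace $Y$ meet the interior of a closed convex set $X$.
If no normal cone of $X\cap Y$ within $Y$ contains an obtuse angle,
then cCRM and the original method CRM converge R-superlinearly from
every starting point. No weaker condition on $X\cap Y$ suffices. Acute
normal cones give Q-superlinear convergence, and Q-quadratic
convergence on the semidefinite cone at limits of any rank. By
Dvoretzky's theorem, this applies to random sections of an arbitrary
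convex set, up to a fixed fraction of its Dvoretzky dimension. For the
cone of $n\times n$ positive semidefinite matrices and a random
$d$-dimensional proper affine subspace through the identity, we prove
that the order of convergence changes when $d$ is of order $n$. With
probability tending to one, every run is Q-quadratic if $d\le n/17$,
while some runs are only linear if $d\ge17n$. Up to half the ambient
dimension, the linear runs include an open set of starting points.

\medskip\noindent
\textbf{Keywords:} Convex feasibility $\cdot$ circumcentered-reflection
method $\cdot$ normal cone $\cdot$ Dvoretzky's theorem $\cdot$ random
spectrahedra.

\medskip\noindent\textbf{MSC:} 65K05 $\cdot$ 90C22 $\cdot$ 90C25
$\cdot$ 52A23.
\end{abstract}

\section{Introduction}\label{sec:intro}

Circumcenter steps were proposed in~\cite{BBS18} to speed up the
Douglas--Rachford iteration. They led to two methods for finding a
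point of $F\coloneqq X\cap Y\neq\emptyset$, where $X,Y$ are closed
convex subsets of a Euclidean space $\E$. Write $P_X$ for the
projection, $R_X\coloneqq2P_X-\Id$ for the reflection, and $\circum$
for the point of the affine hull of three points that is equidistant
from them. When $Y$ is affine, CRM~\cite{BBS21} starts in $Y$ and
iterates
\[
  \C(z)\coloneqq\circum\{z,R_X(z),R_YR_X(z)\}.
\]
The centralized method cCRM~\cite{BBIS24} accepts any $Y$ and any
starting point, and iterates
\[
  T(z)\coloneqq\circum\{z_C,R_X(z_C),R_Y(z_C)\},\qquad
  z_C\coloneqq\tfrac12(w+P_X(w)),\quad w\coloneqq P_YP_X(z).
\]
For affine $Y$ we use the Slater condition
\begin{enumerate}[label=\upshape(S),leftmargin=3em]
  \item\label{S} $Y$ is an affine subspace of dimension $d$ with
  direction space $V$, and $X$ contains a closed ball
  $B(\hat z,\delta)$ with $\hat z\in Y$ and $\delta>0$.
\end{enumerate}
Our starting point is the following result. Its first assertion is due
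to Behling, Bello-Cruz, Iusem and Santos, and the others to
Bello-Cruz.

\begin{theorem}[{\cite[Theorem~3.13]{BBIS24},
\cite[Theorems~3.1 and~4.1]{BC26}}]\label{thm:known}
Let a cCRM sequence converge to $\bar z$. If $\inte F\neq\emptyset$ and
both boundaries are $\mathcal C^1$ near $\bar z$, the convergence is
superlinear. If they are $\mathcal C^2$, it is Q-quadratic. It is also
Q-quadratic if \ref{S} holds and $\partial X$ is $\mathcal C^2$ near
$\bar z$.
\end{theorem}

When $X$ has singular boundary points, these hypotheses concern a point
that is unknown before the run. For the semidefinite cone
$\Sy^n_+$ they ask that the limit have rank $n-1$. That rank is generic
on the boundary, but the limit of an algorithm need not be a generic
point. A conjecture from~\cite[Section~4]{ABBIS21}, as recalled
in~\cite[Section~1]{BC26}, predicts that \ref{S} alone makes CRM
superlinear. We ask for which problems the fast rate holds whatever
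limit is selected, and we give three answers.

The first is a criterion. Under \ref{S}, superlinear convergence is
guaranteed as long as no two normals to $F$ within $Y$, at the same
point, form an obtuse angle. If two of them do, then some set $X'$ with
the same section $F$ produces a linear rate
(Theorems~\ref{thm:affine} and~\ref{thm:iff}). The conjecture is
therefore false, and we characterize the feasible sets for which its
conclusion always holds in the R-sense. Theorem~\ref{thm:pair} gives a
sufficient condition for two arbitrary convex sets.

The second is that the criterion is typically met when $Y$ has small
dimension, however singular $X$ is (Theorem~\ref{thm:dvoretzky}).
Random sections are nearly round by the Dvoretzky--Milman
theorem~\cite{Milman71,Gordon85}, and a nearly round set has acute
normal cones.

The third is our main result, Theorem~\ref{thm:main}. It concerns the
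random spectrahedra of Breiding, Kozhasov and Lerario~\cite{BKL19}:
$X=\Sy^n_+$ and $Y=I+V$, with $V$ uniformly distributed. For
$d\le n/17$, with high probability, both methods are Q-quadratic from
every starting point, although limits of large corank occur. For
$17n\le d<\dim\Sy^n$, with high probability, both have runs that
converge only linearly, to matrices of rank $n-2$. Thus for the
semidefinite cone the Dvoretzky dimension is the true threshold, up to
a constant factor.

The role of the right angle has a polyhedral antecedent in Goffin's
finite termination results for the relaxation method~\cite{Goffin80}.
Pang~\cite{Pang15,Pang14} obtained multi-step superlinear rates on
nonsmooth sets by storing many supporting halfspaces and solving
quadratic programs. The estimates in Lemma~\ref{lem:phi} are of the
kind he calls supporting hyperplane properties. The methods studied
here store nothing and are left unmodified. The superlinear result
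of~\cite{BBG25} for a parallel method again assumes smooth boundaries,
and \cite{GBH26} studies relaxed and perturbed versions of cCRM. We know
of no earlier result that links the order of these methods to
Dvoretzky's theorem or locates a transition in that order.

Section~\ref{sec:prelim} gathers the tools. Section~\ref{sec:angle}
proves the criterion and treats random sections, and
Section~\ref{sec:sdp} proves the transition. Section~\ref{sec:examples}
contains examples, and Section~\ref{sec:disc} states what is left open.

\section{Preliminaries}\label{sec:prelim}

We write $N_X(p)$ for the normal cone of $X$ at $p$. Its graph is
closed. For a sequence $z^k\to\bar z$ we put
$e_k\coloneqq\norm{z^k-\bar z}$. The convergence is
\emph{R-superlinear} if $e_k^{1/k}\to0$, \emph{Q-superlinear} if
$e_{k+1}=o(e_k)$, and \emph{Q-quadratic} if $e_{k+1}=O(e_k^2)$. A
sequence that \emph{terminates}, that is, reaches $F$, has all three
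properties. The space $\Sy^n$ of symmetric matrices carries the
Frobenius norm, and $\Sigma=\Sigma_+-\Sigma_-$ is the decomposition
into positive and negative parts.

\begin{lemma}[{\cite[Lemma~2.2 and Theorem~2.10]{BBIS24},
\cite[Lemma~3 and Theorem~1]{BBS21}}]\label{lem:background}
Both methods are well defined. Their sequences converge to a point of
$F$ and are Fej\'er monotone: $\norm{z^{k+1}-s}\le\norm{z^k-s}$ for all
$s\in F$. Moreover:
\begin{enumerate}[\upshape(i),nosep]
  \item either $z_C\in F$, in which case $T(z)=z_C$, or
  $z_C\notin X\cup Y$;
  \item if $Y$ is affine, $w\in Y\setminus X$ and
  $u\coloneqq w-P_X(w)$, then $\C(w)$ is the projection of $w$ onto
  $Y\cap H$, where $H\coloneqq P_X(w)+u^\perp$. That is,
  \begin{equation}\label{eq:crm}
    \C(w)=w-\frac{\norm u^2}{\norm{P_Vu}^2}\,P_Vu .
  \end{equation}
\end{enumerate}
\end{lemma}

In particular $\dist(w,X)\le\norm{\C(w)-w}\le\dist(w,F)$, and $\C$ is
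continuous on $Y$.

\begin{lemma}[cCRM with an affine set]\label{lem:factor}
If $Y$ is affine, then $T=\C\circ P_YP_X$.
\end{lemma}

\begin{proof}
Let $w=P_YP_X(z)$. If $w\in X$, both sides equal $w$. Otherwise, with
$u$ and $H$ as above, $z_C=w-\frac12u$, $R_X(z_C)=w-\frac32u$ and
$R_Y(z_C)=z_C+P_{V^\perp}u$. The affine hull of these points is
$w+\operatorname{span}\{u,P_Vu\}$, which contains $\C(w)$. Since
$\C(w)$ lies in both $H$ and $Y$, it is equidistant from the three
points.
\end{proof}

So cCRM enters $Y$ after one step, as observed
in~\cite[Lemma~4.1]{BC26}, and under \ref{S} we may assume
$z^0\in Y$. The next quantity takes the place of curvature. For
$\bar z\in X$, let
\[
  \varphi_X(t)\coloneqq\sup\bigl\{\scal a{p-\bar z}:
  p\in X,\ \norm{p-\bar z}\le t,\ a\in N_X(p),\ \norm a\le1\bigr\}.
\]

\begin{lemma}[Nearby supporting hyperplanes]\label{lem:phi}
For every closed convex $X$, $\varphi_X(t)=o(t)$ as $t\to0$. In
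addition:
\begin{enumerate}[\upshape(i),nosep]
  \item if $X$ is polyhedral, then $\varphi_X(t)=0$ for small $t$;
  \item if $\partial X$ is $\mathcal C^2$ near $\bar z$, then
  $\varphi_X(t)=O(t^2)$;
  \item if $X=\Sy^n_+$, then $\varphi_X(t)\le t^2/\lambda$, where
  $\lambda>0$ is any lower bound for the positive eigenvalues of
  $\bar z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_j\to\bar z$ and $a_j\in N_X(p_j)$ with $a_j\to a$. Then
$a\in N_X(\bar z)$, so
$\scal{a_j}{p_j-\bar z}\le\scal{a_j-a}{p_j-\bar z}
=o(\norm{p_j-\bar z})$. Compactness of the unit ball gives the first
claim. In (i), $N_X(p)\subset N_X(\bar z)$ for $p$ near $\bar z$. In
(ii), expand a defining function $g$ at a boundary point $p$ to get
$\scal{\nabla g(p)}{p-\bar z}=O(\norm{p-\bar z}^2)$. In (iii), $a=-N$
with $N\succeq0$ and $Np=0$. Since $\bar z\preceq\bar z^2/\lambda$,
\[
  \scal a{p-\bar z}=\scal N{\bar z}
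  \le\lambda^{-1}\scal N{\bar z^2}
  =\lambda^{-1}\scal N{(\bar z-p)^2}\le t^2/\lambda.\qedhere
\]
\end{proof}

The following property of Fej\'er monotone sequences is known; see
\cite{BKW23}.

\begin{lemma}[Direction of approach]\label{lem:direction}
If a Fej\'er monotone sequence converges to $\bar z\in F$ and $e_k>0$
for all $k$, then every cluster point of
$v_k\coloneqq(z^k-\bar z)/e_k$ lies in $N_F(\bar z)$.
\end{lemma}

\begin{proof}
For $s\in F$ we have $\norm{\bar z-s}^2\le\norm{z^k-s}^2$. Expanding
gives $2\scal{v_k}{s-\bar z}\le e_k$.
\end{proof}

We also need two Gaussian estimates. A linear map is \emph{Gaussian} if
its matrix in orthonormal bases has independent standard normal
entries. The range of a Gaussian map $\re^d\to\E$, $d\le\dim\E$, is a
uniformly distributed $d$-dimensional subspace. For a bounded set
$U\subset\E$ let $p_U(h)\coloneqq\sup_{u\in U}\scal uh$ and
$\ell(U)\coloneqq\mathbb E\,p_U(g)$, where $g$ is standard Gaussian in
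$\E$.

\begin{lemma}[Gordon's inequalities~\cite{Gordon85,Gordon88}, with
Gaussian concentration]\label{lem:gordon}
Let $\A:\re^d\to\E$ be Gaussian and $t>0$.
\begin{enumerate}[\upshape(i),nosep]
  \item If $U$ lies in the unit ball, then with probability at least
  $1-2e^{-t^2/2}$ we have $|p_U(\A x)-\ell(U)|\le\sqrt d+t$ for all
  unit $x\in\re^d$.
  \item If $U$ lies in the unit sphere and $\ell(U)+t<\sqrt{d-1}$, then
  $U\cap\ker\A^*=\emptyset$ with probability at least $1-e^{-t^2/2}$.
\end{enumerate}
\end{lemma}

For the unit ball, $p_U$ is the norm and
$\ell_0\coloneqq\ell(U)\in[\sqrt{\dim\E-1},\sqrt{\dim\E}]$. If $g$ is
standard Gaussian in $\Sy^n$, the spectrum of $g/\sqrt{2n}$ follows
the semicircle law on $[-1,1]$ as $n\to\infty$, and its extreme
eigenvalues tend to $\pm1$ in $L^1$~\cite[Chapter~2]{AGZ10}.

\section{Superlinear and Q-quadratic convergence at nonsmooth
points}\label{sec:angle}

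The argument compares two facts about $z^{k+1}-\bar z$. By
Lemma~\ref{lem:direction}, this vector points almost into the normal
cone of $F$. By Lemma~\ref{lem:phi}, its component along the normal
just used is $o(e_k)$. If such directions cannot be orthogonal, the
whole vector is $o(e_k)$. We begin with two general sets.

\begin{theorem}[Two convex sets]\label{thm:pair}
Let a nonterminating cCRM sequence converge to $\bar z$. Let $\gamma$
be the minimum of $\max\{|\scal av|,|\scal bv|\}$ over all unit vectors
$a\in N_X(\bar z)$, $b\in N_Y(\bar z)$ and $v\in N_F(\bar z)$. If
$\gamma>0$, then
\[
  e_{k+1}\le\frac{1+o(1)}{\gamma}\,
  \max\{\varphi_X(e_k),\varphi_Y(e_k)\}=o(e_k).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:background}(i), $z_C^k\notin X\cup Y$. Let
$p_k\coloneqq P_X(z_C^k)$, and let $a_k\in N_X(p_k)$ be the unit vector
along $z_C^k-p_k$. Nonexpansiveness gives $\norm{p_k-\bar z}\le e_k$.
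The point $z^{k+1}$ is equidistant from $z_C^k$ and $R_X(z_C^k)$, so
$\scal{a_k}{z^{k+1}-p_k}=0$. Hence
\[
  e_{k+1}\scal{a_k}{v_{k+1}}=\scal{a_k}{p_k-\bar z}
  \in[0,\varphi_X(e_k)].
\]
The same holds for $Y$, with unit normals $b_k$. All cluster points of
$(a_k,b_k,v_{k+1})$ are admissible in the definition of $\gamma$.
Therefore the larger of $\scal{a_k}{v_{k+1}}$ and
$\scal{b_k}{v_{k+1}}$ is at least $\gamma-o(1)$.
\end{proof}

For affine $Y$ the relevant angle depends on $F$ alone.

\begin{definition}\label{def:gamma}
For $z\in F$ let $K(z)\coloneqq N_F(z)\cap V$ and
\[
  \gamma_F(z)\coloneqq\min\{\scal ab:a,b\in K(z),\ \norm a=\norm b=1\},
\]
with $\gamma_F(z)\coloneqq1$ if $K(z)=\{0\}$.
\end{definition}

Under \ref{S} we have $N_F(z)=N_X(z)+V^\perp$
\cite[Corollary~23.8.1]{Rock70}, so $K(z)=P_VN_X(z)$. At a smooth point
of $\partial X$ this cone is a ray and $\gamma_F(z)=1$.

\begin{theorem}[A convex set and an affine subspace]\label{thm:affine}
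Assume \ref{S}. Let a nonterminating CRM or cCRM sequence converge to
$\bar z$, and put $\gamma\coloneqq\gamma_F(\bar z)$.
\begin{enumerate}[\upshape(i)]
  \item If $\gamma>0$, then
  \[
    e_{k+1}\le(1+o(1))\,\frac{\norm{\bar z-\hat z}}{\gamma\,\delta}\,
    \varphi_X(e_k).
  \]
  In particular the convergence is Q-superlinear. If $X=\Sy^n_+$, it is
  Q-quadratic, whatever the rank of $\bar z$.
  \item If $\gamma=0$, then $e_{k+d}/e_k\to0$, so the convergence is
  R-superlinear.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $K\coloneqq K(\bar z)$ and $z^{k+1}=\C(w^k)$, where $w^k=z^k$ for
CRM and $w^k=P_YP_X(z^k)$ for cCRM. Then $w^k\in Y\setminus X$. Let
$p_k\coloneqq P_X(w^k)$ and let $a_k$ be the unit vector along
$w^k-p_k$. Both $w^k$ and $p_k$ are within $e_k$ of $\bar z$. Since
$\hat z+\delta a_k\in X$,
\[
  \delta\le\scal{a_k}{p_k-\hat z}\le\scal{a_k}{w^k-\hat z}
  \le\norm{P_Va_k}\,\norm{w^k-\hat z}.
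\]
Thus $\norm{P_Va_k}$ is bounded away from zero, and the cluster points
of $g_k\coloneqq P_Va_k/\norm{P_Va_k}$ lie in $K$. By
Lemma~\ref{lem:background}(ii), $\scal{a_k}{z^{k+1}-p_k}=0$. As
$z^{k+1}-\bar z\in V$, we obtain
\begin{equation}\label{eq:key}
  0\le\scal{g_k}{z^{k+1}-\bar z}
  =\frac{\scal{a_k}{p_k-\bar z}}{\norm{P_Va_k}}
  \le\frac{\norm{w^k-\hat z}}{\delta}\,\varphi_X(e_k).
\end{equation}

(i) The cluster points of $v_{k+1}$ lie in $K$ by
Lemma~\ref{lem:direction}, so $\scal{g_k}{v_{k+1}}\ge\gamma-o(1)$. Now
use \eqref{eq:key} and Lemma~\ref{lem:phi}.

(ii) Suppose that $e_{k+d}\ge\varepsilon e_k$ along a subsequence, with
$\varepsilon>0$. Along a further subsequence the limits
\[
  x_j\coloneqq\lim\frac{z^{k+j}-\bar z}{e_k},\qquad
  y_j\coloneqq\lim\frac{w^{k+j}-\bar z}{e_k},\qquad
  h_j\coloneqq\lim g_{k+j}\qquad(0\le j\le d)
\]
exist. Each $x_j$ lies in $K$, each $h_j$ is a unit vector of $K$, and
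$x_d\neq0$. We have $x_j-y_j\in K$, because $z^k-w^k$ is either $0$ or
$P_V(z^k-P_X(z^k))$. For $j<d$, \eqref{eq:crm} and \eqref{eq:key} give
\[
  y_j=x_{j+1}+t_jh_j\quad\text{with }t_j\ge0,\qquad
  \scal{h_j}{x_{j+1}}=0 .
\]
In particular $y_j\in K$ and
$\norm{y_j}\ge\norm{x_{j+1}}\ge\varepsilon$. Choose $a\in N_X(\bar z)$
with $P_Va=y_j$. For $w\in Y$ we have
$\norm{w-\C(w)}\ge\dist(w,X)\ge\scal{y_j}{w-\bar z}/\norm a$. Taking
$w=w^{k+j}$ shows that $t_j\ge\norm{y_j}^2/\norm a>0$.

Fix $i<d$. The vectors $x_{i+1}-x_d$ and $x_{i+1}-t_jh_j$, for
$i<j<d$, belong to $K$. Inner products in $K$ are nonnegative and
$h_i\perp x_{i+1}$, so $h_i\perp x_d$ and $h_i\perp h_j$. Hence
$h_0,\dots,h_{d-1},x_d$ are $d+1$ nonzero orthogonal vectors in $V$,
which is impossible.
\end{proof}

The right angle cannot be exceeded, for any feasible set.

\begin{theorem}[Right-angle criterion]\label{thm:iff}
Let $Y\neq\E$ be an affine subspace, and let $F\subset Y$ be closed and
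convex with nonempty interior in $Y$. For either method, the following
are equivalent:
\begin{enumerate}[\upshape(a),nosep]
  \item for every closed convex $X$ with $X\cap Y=F$ and
  $Y\cap\inte X\neq\emptyset$, every sequence of the method converges
  R-superlinearly;
  \item $\gamma_F(z)\ge0$ for all $z\in F$.
\end{enumerate}
If $\gamma_F(\bar z)<0$, then for some such $X$ there is a sequence
converging to $\bar z$ with $e_{k+1}=|\gamma_F(\bar z)|\,e_k>0$ for all
$k$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:affine} shows that (b) implies (a), so it remains to
prove the last statement. Assume $\bar z=0$, so that $Y=V$. Take unit
vectors $a,b\in K(0)$ with
$c\coloneqq-\scal ab=|\gamma_F(0)|$. Since $F$ has interior in $V$,
$0<c<1$. Let $\psi:V\to\re$ be the signed distance to $F$. It is convex
and $1$-Lipschitz, it is negative on $\ri F$, and $\psi(0)=0$. With a
unit vector $\nu\perp V$, put
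\[
  f(x)\coloneqq\max\Bigl\{\scal ax,\scal bx,
  \tfrac12\sqrt{1-c^2}\,\psi(x)\Bigr\},\qquad
  X\coloneqq\bigl\{z:\scal\nu z\ge\tfrac12f(P_Vz)\bigr\}.
\]
Then $X\cap Y=F$ and $\ri F\subset\inte X$.

Let $x\in\operatorname{span}\{a,b\}$ satisfy $\scal ax=0$ and
$\scal bx=\tau>0$, so that $\norm x=\tau/\sqrt{1-c^2}$. For
$\theta\in[0,1]$ the point $x_\theta\coloneqq x-\theta\tau b$ satisfies
\[
  \scal b{x_\theta}=(1-\theta)\tau,\qquad
  \scal a{x_\theta}=c\theta\tau,\qquad\norm{x_\theta}\le\norm x .
\]
Hence $f(x_\theta)=\scal b{x_\theta}$ for $\theta\le\frac12$. The
projection of $x_\theta$ onto the halfspace
$\{z:\scal\nu z\ge\frac12\scal bz\}\supset X$ has $V$-component
$x_{\theta'}$, where $1-\theta'=\frac45(1-\theta)$. If
$\theta'\le\frac12$, this projection lies in $X$ and so equals
$P_X(x_\theta)$. This applies to $\theta=0$, where
$\theta'=\frac15$, and to $\theta=\frac15$, where
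$\theta'=\frac9{25}$. Lemmas~\ref{lem:background}(ii)
and~\ref{lem:factor} now give $\C(x)=T(x)=x_1$. Finally,
$\scal b{x_1}=0$ and $\scal a{x_1}=c\tau$, so the argument repeats with
$a$ and $b$ exchanged.
\end{proof}

We next show that the hypothesis of Theorem~\ref{thm:affine}(i) holds
at all points of a typical low-dimensional section. Let
$B(\hat z,\delta)\subset X$, and let
$p(h)\coloneqq\inf\{t>0:\hat z+h/t\in X\}$ be the gauge of $X$ about
$\hat z$. Put $\ell\coloneqq\delta\,\mathbb E\,p(g)$. For the largest
admissible $\delta$, the number $\ell^2$ is the Dvoretzky dimension of
$X-\hat z$.

\begin{theorem}[Random sections of an arbitrary convex set]
\label{thm:dvoretzky}
Let $Y=\hat z+V$, where $V$ is uniformly distributed of dimension
$d<(\ell/12)^2$. With probability at least
$1-4\exp(-\frac12(\ell/12-\sqrt d)^2)$, every CRM and every cCRM
sequence converges Q-superlinearly. If $X$ is polyhedral, then on the
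same event every sequence terminates.
\end{theorem}

\begin{proof}
Suppose first that $Y\cap B(\hat z,r_1)\subset F\subset B(\hat z,r_2)$.
A unit vector $a\in K(z)$ satisfies $\scal a{z-\hat z}\ge r_1$, so its
angle with $z-\hat z$ is at most $\arccos(r_1/r_2)$. Therefore
\begin{equation}\label{eq:round}
  \gamma_F(z)\ge2(r_1/r_2)^2-1\qquad\text{for all }z\in F.
\end{equation}

Now let $V$ be the range of a Gaussian map, and let
$s\coloneqq\sqrt d+t<\ell$. The function $\delta p$ is the support
function of a subset of the unit ball, so $\ell\le\ell_0$. Apply
Lemma~\ref{lem:gordon}(i) to $\delta p$ and to the norm. With
probability at least $1-4e^{-t^2/2}$, we can take
\begin{equation}\label{eq:ratio}
  \frac{r_2}{r_1}=\frac{\ell+s}{\ell-s}\cdot\frac{\ell_0+s}{\ell_0-s}.
\end{equation}
For $s=\ell/12$ this is at most $(13/11)^2<\sqrt2$, so $\gamma_F>0$ on
$F$. Theorem~\ref{thm:affine}(i) and Lemma~\ref{lem:phi}(i) finish the
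proof.
\end{proof}

\section{The transition for semidefinite feasibility}\label{sec:sdp}

In this section $X=\Sy^n_+$ and $D\coloneqq n(n+1)/2$.
Theorem~\ref{thm:iff} gives no lower bound here, because its proof
changes $X$. We must find a slow run for the semidefinite cone itself.
The plan is to locate a feasible matrix with a two-dimensional kernel
on which $P_V$ acts in a rotation-invariant way. Near such a matrix the
iteration reduces to a map of one real variable. For a subspace
$Q\subset\re^n$, we denote by $\Sy(Q)$ the symmetric matrices with
range in $Q$.

\begin{definition}[Balanced plane]\label{def:balanced}
A plane in $\re^n$ with orthonormal basis $U=(u,v)$ is \emph{balanced},
with parameters $(\alpha,\beta)$, if
\[
  \Gamma(Z)\coloneqq U^\top P_V(UZU^\top)U
  =(\alpha+\beta)Z-\beta(\tr Z)I_2\qquad\text{for all }Z\in\Sy^2 .
\]
In that case $\alpha=\scal{P_V(uu^\top)}{uu^\top}$ and
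$\beta=-\scal{P_V(uu^\top)}{vv^\top}$.
\end{definition}

\begin{lemma}[Linear runs]\label{lem:trap}
Assume \ref{S}, and let the kernel of $\bar\Sigma\in F$ be a balanced
plane with $\beta>0$. Then each method has a sequence $(\Sigma^k)$ in
$Y$ that converges to a matrix of rank $n-2$ and satisfies
\begin{equation}\label{eq:slow}
  \dist(\Sigma^k,X)\ge c_0\,q^k\qquad(k\ge0)
\end{equation}
for some $c_0,q>0$. For CRM, and for cCRM when $\alpha<\frac12$, this
holds for all starting points in a nonempty open subset of $Y$. If
$\alpha\le\frac18$, one can take $q=\beta/(2\alpha)$ on such a subset.
\end{lemma}

\begin{proof}
The eigenvalues of $\Gamma$ are $\alpha\pm\beta$, and they are at most
$1$. Also $2(\alpha-\beta)=\norm{P_V(UU^\top)}^2>0$, because
$\scal{UU^\top}{\hat z-\bar\Sigma}>0$. So $0<\beta<\alpha\le1-\beta$,
and $\Gamma$ is positive definite.

\emph{Step 1: reduction to $2\times2$ matrices.} For $\Sigma$ near
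$\bar\Sigma$, the spectral projector $\Pi$ of the two smallest
eigenvalues is a smooth function of $\Sigma$, and the other eigenvalues
are positive. Put
\[
  U_\Sigma\coloneqq\Pi U(U^\top\Pi U)^{-1/2},\qquad
  Z(\Sigma)\coloneqq-U_\Sigma^\top\Sigma\,U_\Sigma .
\]
Then $Z$ is smooth, $Z(\bar\Sigma)=0$, and
$\Sigma_-=U_\Sigma Z(\Sigma)_+U_\Sigma^\top$. Since $\bar\Sigma U=0$,
the derivative of $Z$ at $\bar\Sigma$ is $H\mapsto-U^\top HU$. It maps
$V$ onto $\Sy^2$ because $\Gamma$ is invertible. Thus $Z|_Y$ is a
submersion at $\bar\Sigma$.

For $\Sigma\in Y$, both $P_YP_X(\Sigma)$ and $\C(\Sigma)$ have the form
$\Sigma+tP_V\Sigma_-$, with $t=1$ and
$t=\norm{\Sigma_-}^2/\norm{P_V\Sigma_-}^2$ respectively. Define
\[
  \mathsf m(Z)\coloneqq Z-\Gamma(Z_+),\qquad
  \mathsf c(Z)\coloneqq
  Z-\frac{\norm{Z_+}^2}{\scal{Z_+}{\Gamma(Z_+)}}\,\Gamma(Z_+),
\]
with $\mathsf c(Z)\coloneqq Z$ if $Z_+=0$. These maps are continuous
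and positively homogeneous. As $\Sigma\to\bar\Sigma$ in $Y$ we have
$U_\Sigma\to U$. The mean value theorem therefore shows that $P_YP_X$
and $\C$ act on $Z(\Sigma)$ as $\mathsf m$ and $\mathsf c$, with error
$o(1)\norm{Z(\Sigma)}$. Let $\Sigma^+$ be the next iterate, and let
$\mathsf t\coloneqq\mathsf c$ for CRM and
$\mathsf t\coloneqq\mathsf c\circ\mathsf m$ for cCRM. By homogeneity
and uniform continuity on bounded sets,
\begin{equation}\label{eq:model}
  \norm{Z(\Sigma^+)-\mathsf t(Z(\Sigma))}\le o(1)\norm{Z(\Sigma)}
  \qquad(\Sigma\to\bar\Sigma,\ \Sigma\in Y).
\end{equation}

\emph{Step 2: the model.} The maps $\mathsf m$ and $\mathsf c$ commute
with orthogonal conjugation. If $Z$ has eigenvalues
$\lambda_1\ge\lambda_2$ with $\lambda_1>0$, put
$s\coloneqq\lambda_2/\lambda_1$. Direct computation gives
\begin{equation}\label{eq:formulas}
\begin{aligned}
  \mathsf m(\diag(1,s))&=\diag(1-\alpha,\ s+\beta) &&(s\le0),\\
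  \mathsf c(\diag(1,s))&=\diag(0,\ s+\beta/\alpha) &&(s\le0),\\
  \mathsf c(\diag(1,s))&=
  \frac{\beta(1-s^2)}{\alpha(1+s^2)-2\beta s}\,\diag(-s,1)
  \quad&&(0\le s<1).
\end{aligned}
\end{equation}
On the intervals below, $\mathsf t$ therefore keeps $\lambda_1$
positive and replaces $s$ by $f(s)$, where
\[
  \text{CRM: }f(s)=-s_+\ \text{ on }(-\beta/\alpha,1),\qquad
  \text{cCRM: }f(s)=-\frac{(s+\beta)_+}{1-\alpha}\
  \text{ on }(-\beta/\alpha,0).
\]
For cCRM we used that the intermediate ratio $(s+\beta)/(1-\alpha)$
lies in $(-\beta/\alpha,1)$. If $\alpha<\frac12$, this is also true at
$s=0$. In that case $\lambda_1$ stays positive, and $f$ is defined and
continuous, slightly beyond $s=0$ as well.

\emph{Step 3: persistence.} Write $\lambda_1(\Sigma)$ and $s(\Sigma)$
for the values at $Z(\Sigma)$. Let $J$ be a compact interval in the
domain of $f$, let $\varepsilon>0$, and let
$0<q<\min_{s\in J}\lambda_1(\mathsf t(\diag(1,s)))$. For a closed ball
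$B\subset Y$ centered at $\bar\Sigma$, set
\[
  \Omega\coloneqq\{\Sigma\in B:\lambda_1(\Sigma)>0,\ s(\Sigma)\in J\}.
\]
If $B$ is small, Fej\'er monotonicity and \eqref{eq:model} give
\begin{equation}\label{eq:step}
  \Sigma^+\in B,\qquad\lambda_1(\Sigma^+)\ge q\lambda_1(\Sigma),\qquad
  |s(\Sigma^+)-f(s(\Sigma))|<\varepsilon\qquad(\Sigma\in\Omega).
\end{equation}
A sequence that stays in $\Omega$ satisfies \eqref{eq:slow}, since
$\dist(\Sigma,X)\ge\lambda_1(\Sigma)$. Along it, $\lambda_1\to0$ and
$s$ is bounded. Its limit thus has $Z=0$, that is, rank $n-2$.

For CRM take $J=[-\beta,\eta]$, and for cCRM with $\alpha<\frac12$ take
$J=[-2\beta,\eta]$, where $\eta>0$ is small. In both cases
$f(J)\subset\inte J$. So $\Omega$ is invariant for small $\varepsilon$,
and it has interior in $Y$ because $Z|_Y$ is a submersion. If
$\alpha\le\frac18$, then \eqref{eq:formulas} gives
$\lambda_1(\mathsf t(\diag(1,s)))\ge\frac34\beta/\alpha$ for $s\in J$
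with $s\le0$. Hence $q=\beta/(2\alpha)$ is admissible for small $\eta$.

For cCRM with arbitrary $\alpha$, let $J\subset(-\beta,0)$ be centered
at the fixed point $-\beta/(2-\alpha)$ of $f$. The slope of $f$ on $J$
is less than $-1$, so $f$ sends the endpoints of $J$ strictly outside
$J$, on opposite sides. Call a path in $\Omega$ \emph{crossing} if $s$
takes the two endpoint values of $J$ at its ends. A crossing path
exists because $Z|_Y$ is a submersion. For small $\varepsilon$,
\eqref{eq:step} and the intermediate value theorem show that the image
of a crossing path contains a crossing subpath. Iterating, we obtain
nested compact parameter intervals of the first path. A parameter in
their intersection gives a sequence that never leaves $\Omega$.
\end{proof}

Being balanced amounts to four equations, and the planes of $\re^4$
form a four-dimensional manifold. A solution always exists, for a
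topological reason. Arguments of this type are known from
two-dimensional and polynomial versions of Dvoretzky's theorem; see
\cite{DK11} and the work of Gromov, Milman and Makeev cited there.

\begin{lemma}[Existence of balanced planes]\label{lem:balanced}
For any $V$, every four-dimensional subspace $Q\subset\re^n$ contains a
balanced plane.
\end{lemma}

\begin{proof}
Extend $\mathcal G(A,B)\coloneqq\scal{P_VA}B$ complex-bilinearly. For
orthonormal $u,v\in Q$ put $\zeta\coloneqq u+iv$ and
$\Pi\coloneqq uu^\top+vv^\top$. Then $\zeta\zeta^\top=A_1+iA_2$, where
$A_1=uu^\top-vv^\top$ and $A_2=uv^\top+vu^\top$. The matrices
$\Pi,A_1,A_2$ are orthogonal and have equal norms. The plane is
balanced exactly when they are also $\mathcal G$-orthogonal and
$\mathcal G(A_1,A_1)=\mathcal G(A_2,A_2)$, that is, when
\begin{equation}\label{eq:sections}
  \mathcal G(\Pi,\zeta\zeta^\top)=0,\qquad
  \mathcal G(\zeta\zeta^\top,\zeta\zeta^\top)=0 .
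\end{equation}
The map $(u,v)\mapsto[\zeta]$ identifies the oriented planes of $Q$
with the smooth quadric surface $\{\zeta^\top\zeta=0\}$ in
$\mathbb{CP}^3$, and $\Pi$ depends only on $[\zeta]$. The two
expressions in \eqref{eq:sections} are homogeneous in $\zeta$ of
degrees $2$ and $4$. They therefore form a continuous section of
$\mathcal O(2)\oplus\mathcal O(4)$ over the quadric. The Euler class of
this bundle is $8h^2$, where $h$ is the hyperplane class. The quadric
has degree $2$, so the Euler number is $16$. A bundle with nonzero
Euler class has no nowhere vanishing section~\cite[\S9]{MS74}.
\end{proof}

From now on $Y=I+V$, where $V$ is the range of a Gaussian map
$\A:\re^d\to\Sy^n$ and $1\le d=d(n)<D$. Condition \ref{S} holds with
$\hat z=I$ and $\delta=1$. ``With high probability'' means with
probability tending to $1$ as $n\to\infty$. The next lemma uses a
least-squares construction familiar from low-rank recovery~\cite{CR13}.

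\begin{lemma}[Prescribed kernels]\label{lem:kernel}
Let $d\ge17n$ and fix a four-dimensional $Q\subset\re^n$. With high
probability, every plane in $Q$ is the kernel of a matrix in $F$.
\end{lemma}

\begin{proof}
Split $\A=\A_1+\A_2$, where $\A_2$ takes values in $\Sy(Q^\perp)$ and
$\A_1$ in its orthogonal complement, which has dimension $4n-6$ and
contains $\Sy(Q)$. The two maps are independent and Gaussian. By
Lemma~\ref{lem:gordon}(i) applied to $\A_1^*$, with high probability
$\A_1$ is onto and its pseudoinverse satisfies
$\norm{\A_1^\dagger}_{\rm op}^{-1}\ge(\sqrt{17}-2-o(1))\sqrt n$.
Condition on $\A_1$, and apply the same lemma to $\A_2$ on the
ten-dimensional space $\A_1^\dagger\Sy(Q)$. With high probability,
$\norm{\A_2x}_{\rm op}\le(1+o(1))\sqrt{2n}\,\norm x$ on that space.

Let $\Pi$ be the projector onto any plane in $Q$, and put
$x\coloneqq-\A_1^\dagger\Pi$. Since $\norm\Pi=\sqrt2$,
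\[
  \norm{\A_2x}_{\rm op}\le\frac2{\sqrt{17}-2}+o(1)<1 .
\]
Hence $I+\A x=(I_Q-\Pi)\oplus(I_{Q^\perp}+\A_2x)$ belongs to $F$ and
has the required kernel.
\end{proof}

\begin{theorem}[Phase transition]\label{thm:main}
Let $X=\Sy^n_+$ and $Y=I+V$, where $V$ is uniformly distributed of
dimension $d$, $1\le d<D$. There are absolute constants $c,L>0$ with
the following properties.
\begin{enumerate}[\upshape(a)]
  \item If $d\le n/17$, then with probability $1-O(e^{-cn})$ every CRM
  and every cCRM sequence converges Q-quadratically.
  \item If $d\ge17n$, then with high probability each method has a
  sequence that converges to a matrix of rank $n-2$ and satisfies
  \eqref{eq:slow}, and so is not even R-superlinear. For CRM, and for
  cCRM when $d\le D/2$, the starting points of such sequences include a
  nonempty open subset of $Y$.
  \item If $Ln\le d\le n^{4/3}$, then {\upshape(b)} holds with
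  $q=\frac1{12}\sqrt{n/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The gauge of $X$ about $I$ is $p(H)=\max\{\lambda_{\max}(-H),0\}$,
so $\ell=(1+o(1))\sqrt{2n}$, while $\ell_0$ is of order $n$. Use
\eqref{eq:ratio} with $s=(17^{-1/2}+\eta)\sqrt n$. As $n\to\infty$ and
then $\eta\to0$, the ratio tends to $(\sqrt{34}+1)/(\sqrt{34}-1)$. This
number is less than $\sqrt2$, because
$34>17+12\sqrt2=(\sqrt2+1)^4$. Fix a sufficiently small $\eta>0$. By
\eqref{eq:round}, for large $n$ we have $\gamma_F>0$ on $F$ with
probability at least $1-4e^{-\eta^2n/2}$. Now apply
Theorem~\ref{thm:affine}(i).

(b) Put $m\coloneqq D-d$, $\rho\coloneqq d/D$ and
$\tau\coloneqq\sqrt{\rho(1-\rho)/D}$. By passing to subsequences we may
assume that $\rho$ converges, and that $m$ is constant or tends to
infinity. Fix an integer $b$ and pairwise orthogonal four-dimensional
subspaces $Q_1,\dots,Q_b$ of $\re^n$. Let $P$ be the compression of
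$P_V$ to the $10b$-dimensional space $\bigoplus_j\Sy(Q_j)$.

By rotation invariance, $P$ has the law of
$(A+B)^{-1/2}A(A+B)^{-1/2}$, where $A$ and $B$ are independent standard
Wishart matrices of size $10b$ with $d$ and $m$ degrees of freedom.
With $M\coloneqq(A+B)/D$, this representation gives
\[
  W\coloneqq\frac{P-\rho\Id}{\tau}
  =M^{-1/2}\Bigl(\sqrt{1-\rho}\,\frac{A-d\Id}{\sqrt d}
  -\sqrt\rho\,\frac{B-m\Id}{\sqrt m}\Bigr)M^{-1/2},
\]
and $M\to\Id$ in probability. If $m\to\infty$, the central limit
theorem shows that $W$ converges in law to a symmetric Gaussian matrix
with independent nondegenerate entries on and above the diagonal. If
$m$ is constant, $W$ converges in law to
$m^{-1/2}(m\Id-\sum_{l\le m}g_l\otimes g_l)$, with independent standard
Gaussian $g_l\in\bigoplus_j\Sy(Q_j)$. In both cases the diagonal blocks
$W_1,\dots,W_b$ are independent and identically distributed in the
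limit.

Consider the condition
\begin{equation}\label{eq:obtuse}
  \scal{W_j(uu^\top)}{vv^\top}<0\qquad
  \text{for all unit vectors }u,v\in Q_j .
\end{equation}
It defines an open set of operators $W_j$. Under the limit law this set
has a probability $p_0>0$ that does not depend on $b$. Indeed, in the
first case the law has full support, and $H\mapsto-(\tr H)I_{Q_j}$
satisfies \eqref{eq:obtuse}. In the second case \eqref{eq:obtuse} holds
whenever the $j$th block of every $g_l$ is $\succ I_{Q_j}$. So
\eqref{eq:obtuse} holds for some $j$ with probability at least
$1-(1-p_0)^b-o(1)$.

With high probability the conclusion of Lemma~\ref{lem:kernel} holds
for all $b$ subspaces. If in addition $Q_j$ satisfies
\eqref{eq:obtuse}, take a balanced plane in $Q_j$ by
Lemma~\ref{lem:balanced}. It is the kernel of a matrix in $F$, and its
parameters satisfy
\[
  \beta=-\tau\scal{W_j(uu^\top)}{vv^\top}>0,\qquad
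  \alpha=\rho+\tau\scal{W_j(uu^\top)}{uu^\top}<\rho .
\]
Lemma~\ref{lem:trap} applies, with $\alpha<\frac12$ when $d\le D/2$.
Since $b$ is arbitrary, (b) follows.

(c) We now choose $Q$ adaptively. Put
$\varepsilon\coloneqq\sqrt{n/d}\le L^{-1/2}$. All estimates below hold
with high probability and with absolute implied constants. Let
$B_1,\dots,B_4$ be orthogonal subspaces of $\re^n$ of dimension
$\lfloor n/4\rfloor$. We define unit vectors $u_j\in B_j$, and write
$x_j\coloneqq\A^*(u_ju_j^\top)$. Fix $u_1$ arbitrarily. For $j\ge2$,
set the first $17n$ coordinates of $x_1+\dots+x_{j-1}$ to zero and
normalize, obtaining $y_j$. Let $u_j$ be an eigenvector for the
smallest eigenvalue of the compression of $\A y_j$ to $B_j$. The space
$Q\coloneqq\operatorname{span}\{u_1,\dots,u_4\}$ is independent of the
first $17n$ columns of $\A$. Applying Lemma~\ref{lem:kernel} to those
columns, we find that every plane in $Q$ is the kernel of a matrix in
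$F$.

The blocks of $\A$ indexed by $B_i\times B_j$, $i\le j$, are
independent, and $y_j$ depends only on earlier diagonal blocks. The
component of $x_j$ along $y_j$ is the eigenvalue just selected. Its
component in $y_j^\perp$ is conditionally standard Gaussian. Hence
\[
  x_1=g_1,\qquad x_j=g_j-(1+o(1))\sqrt{n/2}\;y_j\quad(j\ge2),
\]
with independent standard Gaussian $g_j\in\re^d$. The six vectors
$\A^*(u_iu_j^\top+u_ju_i^\top)/\sqrt2$, $i<j$, are further independent
standard Gaussian vectors. The Gram matrix of these ten Gaussian
vectors is $d(\Id+o(\varepsilon))$, and
\[
  y_j=\frac{g_1+\dots+g_{j-1}}{\sqrt{(j-1)d}}+O(\varepsilon).
\]
Moreover $P_V=\A(\A^*\A)^{-1}\A^*$, and
$\norm{\A^*\A/D-\Id}_{\rm op}=O(\sqrt{d/D})=o(\varepsilon)$ by
Lemma~\ref{lem:gordon}(i). For $H,H'\in\Sy(Q)$ of unit norm, written in
the basis $(u_j)$, we conclude that
\[
  \rho^{-1}\scal{P_VH}{H'}=\scal H{H'}
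  -\varepsilon\sum_{i<j}
  \frac{H_{ii}H'_{jj}+H_{jj}H'_{ii}}{\sqrt{2(j-1)}}
  +O(\varepsilon^2)+o(\varepsilon).
\]
Take a balanced plane in $Q$, and let $\xi,\xi'\in\re^4$ be the
coordinates of an orthonormal basis of it. The numbers $\xi_i\xi_i'$
sum to zero and their absolute values sum to at most $1$. So
$\sum_i(\xi_i\xi_i')^2\le\frac12$, that is,
$\sum_{i\ne j}(\xi_i\xi_j')^2\ge\frac12$. It follows that
\[
  \beta/\rho\ge\frac{\varepsilon}{2\sqrt6}-O(\varepsilon^2)
  -o(\varepsilon),\qquad
  \alpha/\rho\le1+O(\varepsilon^2)+o(\varepsilon).
\]
For large $L$ and $n$ we get $\beta/\alpha\ge\varepsilon/6$. Also
$\alpha\le\frac18$, since $\rho\to0$. Lemma~\ref{lem:trap} gives (c).
\end{proof}

Part (a) cannot be obtained from Theorem~\ref{thm:known} by showing
that all limits are smooth points.

\begin{proposition}[Singular limits below the threshold]
\label{prop:singular}
Fix $\theta\in(0,1/17]$ and an integer $r\ge1$, and let
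$d=\lfloor\theta n\rfloor$. With high probability, each method has
starting points arbitrarily far from $F$ whose limits have corank
greater than $r$.
\end{proposition}

\begin{proof}
We work on the event in the proof of Theorem~\ref{thm:main}(a), where
$F$ is compact. Let $\Phi(z)$ be the limit of the sequence started at
$z\in Y$. If some iterate of $z$ is within $\varepsilon$ of $\Phi(z)$,
then the same iterate of any point $z'$ close to $z$ is within
$2\varepsilon$ of $\Phi(z)$. By Fej\'er monotonicity, so is $\Phi(z')$.
Thus $\Phi$ is continuous. Neither $\C$ nor $P_YP_X$ moves a point
across the supporting hyperplane that it uses, so $\Phi$ retracts
$Y\setminus\ri F$ onto the relative boundary of $F$. Its restriction to
any large sphere has degree one and is therefore onto. It remains to
find a matrix of corank greater than $r$ in $F$.

Write $\A=(G,\mathcal B)$, where $G$ is the first column. Let $\bar x$
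maximize $x_1$ subject to $I+\A x\succeq0$, and put
$\bar\Sigma\coloneqq I+\A\bar x$. Then $\bar x_1>0$, and
$\norm{\bar x}=O(n^{-1/2})$ because $p(\A\bar x)\le1$. The optimality
conditions give $N\succeq0$ with $\tr N=1$, $N\bar\Sigma=0$ and
$\mathcal B^*N=0$. In particular $\scal{-G}N=1/\bar x_1$.

Let $N'$ be the projector onto the $\lfloor\sqrt n\rfloor$ lowest
eigenvectors of $G$, scaled to trace one. With high probability,
$\scal{-G}{N'}=(1+o(1))\sqrt{2n}$ and
$\norm{\mathcal B^*N'}=o(\sqrt n)$. The inequality
$\scal{N'}{\bar\Sigma}\ge0$ then gives
$\scal{-G}N\ge(1-o(1))\sqrt{2n}$.

Fix $\eta>0$ with $3\eta\sqrt r<\sqrt\theta$. Let $\mathcal N$ be the
set of $H\succeq0$ with trace one, rank at most $r$, and
$\scal{-G}H\ge(1-\eta^2)\sqrt{2n}$. For $H\in\mathcal N$ and a standard
Gaussian $g$ independent of $G$,
\[
  \frac{\scal gH}{\norm H}\le\frac{\sqrt r}{\eta}
  \Bigl(\lambda_{\max}(\eta g-G)-(1-\eta^2)\sqrt{2n}\Bigr)_+ .
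\]
Divided by $\sqrt n$, the right side converges in $L^1$ to
$\sqrt{2r}\,(\sqrt{1+\eta^2}-1+\eta^2)/\eta<3\eta\sqrt r$. So with high
probability $\ell(\{H/\norm H:H\in\mathcal N\})\le3\eta\sqrt{rn}$.
Since $\mathcal B$ is independent of $G$, Lemma~\ref{lem:gordon}(ii)
shows that $\ker\mathcal B^*$ misses $\mathcal N$ with high
probability. Hence $N$ has rank greater than $r$, and its range lies in
$\ker\bar\Sigma$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\begin{example}[Two sets with corners]
Let $\inte F\neq\emptyset$. Suppose that the unit normals of $X$ and
$Y$ at $\bar z$ lie within angle $\phi$ of two vectors that form an
angle $\theta$. Every $v\in N_F(\bar z)$ equals $\lambda a'+\mu b'$
with unit normals $a',b'$ and $\lambda,\mu\ge0$. If $\theta+4\phi<\pi$
and $v\neq0$, then for all unit normals $a,b$,
\[
  \scal{a+b}v\ge(\lambda+\mu)\bigl(\cos2\phi+\cos(\theta+2\phi)\bigr)>0 .
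\]
So Theorem~\ref{thm:pair} applies. The case $\phi=0$, together with
Lemma~\ref{lem:phi}(ii) and Theorem~\ref{thm:affine}(i), recovers
Theorem~\ref{thm:known}.
\end{example}

\begin{example}[The $\ell_1$ ball]
For the unit $\ell_1$ ball of $\re^N$ and $\hat z=0$, we have
$\delta=N^{-1/2}$ and $\ell^2=2N/\pi$. Let $Y$ be a random subspace of
dimension at most $N/250$. By Theorem~\ref{thm:dvoretzky}, outside an
event of exponentially small probability, both methods reach $F$ in
finitely many steps from every starting point.
\end{example}

\begin{example}[A single trace constraint]
Let $X=\Sy^n_+$ and $Y=\{\Sigma:\tr\Sigma=1\}$, with $n\ge3$. Every
plane is balanced, with $\alpha=1-1/n$ and $\beta=1/n$, so
Lemma~\ref{lem:trap} applies. For $n=3$ the slow run can be written
down. For $t>0$ and $t'\coloneqq\frac5{26}t$,
\[
  \diag(-4t,\,t,\,1+3t)\ \xrightarrow{\ P_YP_X\ }\
  \diag\bigl(-\tfrac43t,\,-\tfrac13t,\,1+\tfrac53t\bigr)\
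  \xrightarrow{\ \C\ }\ \diag(t',\,-4t',\,1+3t').
\]
Thus cCRM converges to $\diag(0,0,1)$ with ratio exactly $5/26$,
although $I/3$ is strictly feasible.
\end{example}

\section{Discussion}\label{sec:disc}

Smoothness has two effects in Theorem~\ref{thm:known}. It makes nearby
supporting hyperplanes pass close to the limit, and it reduces each
normal cone to a ray. The first holds for every convex set, and to
second order for the semidefinite cone. The second can be relaxed up to
a right angle and, by Theorem~\ref{thm:iff}, no further.
Theorem~\ref{thm:main}(b) also shows that the rank hypothesis
of~\cite{BC26} cannot be removed by a genericity argument: it fails on
an open set of starting points for most problems with
$17n\le d\le D/2$.

Theorem~\ref{thm:main} locates the transition only up to a constant
factor. We do not know whether there is a sharp threshold for $d/n$
between $1/17$ and $17$. The rates are asymptotic, and our bound on the
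quadratic constant in part (a) depends on the smallest positive
eigenvalue of the limit. The ratio $q$ produced in part (b) tends to
zero as $n$ grows. Part (c) keeps it bounded away from zero when $d$ is
a large fixed multiple of $n$.

Finally, parts (b) and (c) concern the worst starting points. We have
not estimated the measure of the slow set. Whether a random starting
point still leads to quadratic convergence with high probability when
$d\gg n$ is open.

\end{document}
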